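# Statistical Classification with Unknown Separation: Non-Asymptotic Bounds That Are Tight up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the classification of a test sequence among $M$ unknown discrete sources, each represented by a training sequence. Afşer bounded the error probability in terms of the total variation separation of the sources, for a test that is not told this separation. We characterize all bounds of this kind that a test can satisfy. Our achievability and converse results hold at every sequence length. For separations bounded away from one, they differ by a factor that is polynomial in the lengths, the alphabet size and $M$, with a degree that does not grow with the alphabet. We then give one test that, without knowing the separation, attains the optimal leading constant in three regimes of alphabet size. We find the three constants in closed form.

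## I. Introduction

When the $M$ candidate sources of an observed sequence are known, the best Bayesian error exponent is the smallest Chernoff distance between two of them [2]. In statistical classification each source is seen only through a training sequence. The error then also depends on the training length and on the alphabet size.

For a fixed alphabet, Gutman [3] found an asymptotically optimal test in the Neyman–Pearson setting, and Zhou et al. [4] obtained its second-order behaviour. Feder and Merhav [5] studied which parameter-dependent exponents a universal test can attain. Kelly et al. [6] and Huang and Meyn [7] treated large alphabets in which every letter is rare. For two arbitrary sources, Gerber and Polyanskiy [8] and Gerber, Han and Polyanskiy [9] determined the required lengths up to constant factors. Kumar et al. [10] treated unequal training lengths and several hypotheses, up to logarithmic factors.

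Finer results are known for related problems. Acharya et al. [11], [12] developed competitive tests based on the profile of the data. Their closeness test in [11] is nearly optimal when the best error is at most $\exp(-14n^{2/3})$. For testing against one known distribution, Gupta and Price [13] found sharp constants in the uniform case, and Dang et al. [14] derived asymptotically optimal additive statistics by optimization.

Afşer [1] asked for bounds at finite lengths, and obtained one from the robust DGL test [15]. That bound has no matching converse. The results of [8]–[10] do not identify the best such bound, because an unspecified constant in the exponent leaves an exponentially large gap. The method of types loses a polynomial whose degree grows with the alphabet.

Our main contribution is a single-letter criterion for a function of the separation to be the exponent of one test. The criterion is sufficient (Theorem 1) and necessary (Theorem 2) at finite lengths, up to a polynomial factor in the error probability. The converse rests on a probabilistic form of the Shapley–Folkman lemma. We then construct a test with the optimal leading constant for small, intermediate and large alphabets (Theorem 3). No assumption is made on the sizes of the letter probabilities.

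Section II fixes notation and recalls the bound of [1]. Section III presents the test, the converse and the explicit exponents. Section IV concludes, and the Appendix contains the remaining proofs.

## II. Preliminaries

### A. Statistical Distances

We write $V(P,P')=\frac12\sum_a|P(a)-P'(a)|$ for total variation, $D$ for relative entropy in nats, and $B(P,P')=-\ln\sum_a\sqrt{P(a)P'(a)}$. We use Pinsker's inequality $D\ge 2V^2$ and the standard facts

$$\min_T\,[D(T\|P)+D(T\|P')]=2B(P,P'),\tag{1}$$

$$D(R\|P)+\mathbb E_Rf\ge-\ln\mathbb E_Pe^{-f}.\tag{2}$$

The minimum in (1) is attained at $T\propto\sqrt{PP'}$.

### B. Multiple Classification Problem

The unknown sources $P_1,\dots,P_M$ share an alphabet of size $k$. Each produces an i.i.d. training sequence of length $N$. Under $\mathcal H_i$, an i.i.d. test sequence of length $n$ is drawn from $P_i$. All sequences are independent. Put

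$$\alpha=\frac Nn,\qquad \beta=1+2\alpha,\qquad \kappa=\frac kn,\qquad S=n+2N,\qquad V_{\min}=\min_{i\ne j}V(P_i,P_j).$$

A test may be randomized and may depend on $n,N,k,M$. Let $\Pr[e]=\max_i\Pr[\text{error}\mid\mathcal H_i]$. The Bayesian error with priors $\pi_i$ lies between $(\min_i\pi_i)\Pr[e]$ and $\Pr[e]$.

For a given test, $p(\varepsilon)$ is the supremum of $\Pr[e]$ over sources with $V_{\min}\ge\varepsilon$. Its infimum over tests is $p^*(\varepsilon)$.

### C. The DGL Bound

In terms of the true distributions, the main result of [1] (Theorem 1 and Corollary 1 there) reads

$$\Pr[e]\le 2M\exp\Big(-\frac{n\alpha V_{\min}^2}{2(2+\sqrt\alpha)^2}+\max\{2\ln(M-1),\,k\ln2\}\Big).\tag{3}$$

An elementary argument with Scheffé sets, given in the Appendix, already improves (3) for all parameter values.

**Proposition 1.** *Select the training sequence whose empirical distribution is closest in total variation to that of the test sequence. Then*

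$$\Pr[e]\le (M-1)\,2^k e^{-n\alpha V_{\min}^2/\beta}.$$

Both bounds become trivial when $k$ is large compared with $nV_{\min}^2$. We now look for the best bounds at every $k$.

## III. Profile-Based Classification

### A. Implementation and Performance

When sources $i$ and $j$ are compared, each letter has a count vector $y=(x,s,t)$. Its entries count the letter in the test sequence and in the two training sequences. Write $\bar y=(x,t,s)$ and $|y|=x+s+t$. A bar over a law, or a set of laws, denotes its image under this exchange.

The *profile* $\hat\nu_{ij}$ is the empirical law of the $k$ count vectors. It belongs to the polytope $\mathcal P$ of laws on $\mathcal Y=\{0,\dots,n\}\times\{0,\dots,N\}^2$ with mean $(n,N,N)/k$.

For $\theta=(\lambda,\mu)\in[0,\infty)^2$, let $W_\theta$ be the product Poisson law with mean $m(\theta)=(\lambda,\alpha\lambda,\alpha\mu)$. A *model* is a law $Q$ of $(\theta,Y)$, with $\theta$ finitely valued and $Y\in\mathbb Z_+^3$, such that

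$$\kappa\,\mathbb E\theta=(1,1),\qquad \kappa\,\mathbb EY=(1,\alpha,\alpha).$$

Its separation and cost are

$$\varepsilon(Q)=\frac\kappa2\,\mathbb E|\lambda-\mu|,\qquad J(Q)=\kappa D(Q\|W),\quad\text{where } D(Q\|W)=\mathbb E\ln\frac{Q(Y|\theta)}{W_\theta(Y)}.$$

The separation is linear in $Q$, and the cost is convex. Models $Q,Q'$ are *confusable* if $Q'_Y=\overline{Q_Y}$. They then describe the same data under opposite hypotheses.

**Definition.** A nondecreasing function $F:[0,1]\to[0,\infty)$ is *admissible* if every confusable pair satisfies

$$J(Q)\ge F(\varepsilon(Q))\quad\text{or}\quad J(Q')\ge F(\varepsilon(Q')).$$

Admissibility depends only on $\alpha$ and $\kappa$. Every admissible $F$ is at most

$$E(\varepsilon)=\inf\{J(Q):\ Q_Y=\overline{Q_Y},\ \varepsilon(Q)\ge\varepsilon\}.$$

Proposition 4 below, which is proved independently, gives $E(1)\le(1+\alpha)\ln2$. Hence $nF(1)\le S$.

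The next proposition adapts Csiszár's bound for convex sets [16]. It is proved in the Appendix.

**Proposition 2.** *For every convex $\mathcal B\subset\mathcal P$,*

$$\Pr[\hat\nu_{ij}\in\mathcal B\mid\mathcal H_i]\le4S^{3/2}\exp\big(-n\inf\{J(Q):Q_Y\in\mathcal B,\ \varepsilon(Q)=V(P_i,P_j)\}\big).$$

Given an admissible $F$, we combine tests between convex sets, in the manner of [17]. For integers $1\le\ell\le nF(1)$, let

$$\mathcal C_\ell=\{Q_Y\in\mathcal P:\ nJ(Q)<\ell\le nF(\varepsilon(Q))\}.$$

These sets are convex, and admissibility gives $\mathcal C_\ell\cap\overline{\mathcal C_{\ell'}}=\emptyset$.

Two disjoint convex sets in finite dimension extend to complementary convex sets: separate them weakly by a hyperplane, and repeat inside that hyperplane. So we can choose a convex $\mathcal B_{\ell\ell'}\supset\mathcal C_\ell$ whose complement in $\mathcal P$ is convex and contains $\overline{\mathcal C_{\ell'}}$.

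For $i<j$, source $i$ wins the comparison if there is an $\ell$ such that $\hat\nu_{ij}\in\mathcal B_{\ell\ell'}$ for all $\ell'$. Otherwise $j$ wins. The test accepts a source that wins all its comparisons, and decides arbitrarily if there is none.

To bound the error, put $\ell_0=\lfloor nF(V(P_i,P_j))\rfloor$. The bound below is trivial if $\ell_0=0$, so assume $\ell_0\ge1$.

- If $i$ loses, then $\hat\nu_{ij}\in\mathcal P\setminus\mathcal B_{\ell_0\ell'}$ for some $\ell'$.
- If $j$ loses, then $\hat\nu_{ji}\in\overline{\mathcal B_{\ell\ell_0}}$ for some $\ell$.

Each case involves at most $S$ convex sets, all disjoint from $\mathcal C_{\ell_0}$. By Proposition 2, the true source loses this comparison with probability at most $4S^{5/2}e^{-\ell_0}$. A union bound over its $M-1$ comparisons proves the following theorem.

**Theorem 1.** *For every admissible $F$ there is one test such that, for all sources,*

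$$\Pr[e]\le 11(M-1)S^{5/2}\,e^{-nF(V_{\min})}.\tag{4}$$

### B. Converse

To prove a converse we must turn a confusable pair into actual sources. Letters drawn independently from a model meet the constraints on total mass, counts and separation only approximately. Correcting these fluctuations directly can cost far more than a polynomial factor. The next proposition shows that a bounded number of letters can absorb them exactly.

**Proposition 3.** *Let $\Pi$ be a law on a finite set, and let $Z$ map that set into $\mathbb R^d$. Put $I(z)=\min\{D(R\|\Pi):\mathbb E_RZ=z\}$, with $\min\emptyset=\infty$. If $k\ge r\ge d+1$ and $Z_1,Z_2,\dots$ are independent copies of $Z$ under $\Pi$, then*

$$\mathbb E\exp\Big[-r\,I\Big(\frac{k\,\mathbb E_\Pi Z-\sum_{a=1}^{k-r}Z_a}{r}\Big)\Big]\ge\binom{k}{d+1}^{-1}.$$

The Shapley–Folkman lemma [18] shows that some outcome leaves a remainder that can be absorbed. Proposition 3 bounds the weight of such outcomes, uniformly in $\Pi$ and $Z$.

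Fix $\bar\varepsilon<1$. Let $L$ be the fewest letters that support $M-2$ distributions at pairwise distance at least $\bar\varepsilon$. Thus $L=0$ for $M=2$, and in general

$$L\le\min\Big\{M-2,\ \Big\lceil\frac2{1-\bar\varepsilon}\Big\rceil\Big\lceil\frac{2\ln M}{(1-\bar\varepsilon)^2}\Big\rceil\Big\}.\tag{5}$$

Define

$$\gamma=2^{-L-37}e^{-13}(1-\bar\varepsilon)^{12}\,k^{-12}S^{-42}.$$

Proposition 3, inequality (5) and the following theorem are proved in the Appendix.

**Theorem 2.** *Let $n,N\ge1$ and $k\ge L+4$. For every test, the function*

$$F(\varepsilon)=\frac1n\max\Big\{0,\ \ln\frac{\gamma}{p(\min\{\varepsilon,\bar\varepsilon\})}\Big\}$$

*is admissible.*

Thus every test is matched by a test of Theorem 1, within the factor $11(M-1)S^{5/2}/\gamma$, simultaneously for all $\varepsilon\le\bar\varepsilon$.

A known separation $\varepsilon_0$ corresponds to the step function $E(\varepsilon_0)\mathbf 1\{\varepsilon\ge\varepsilon_0\}$. This function is admissible, because $J$ is convex and the average of a confusable pair has a symmetric $Y$-marginal. Together with $F\le E$ in Theorem 2, this gives the minimax error.

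**Corollary 1.** *For $\varepsilon\le\bar\varepsilon$ and $k\ge L+4$,*

$$\gamma\, e^{-nE(\varepsilon)}\le p^*(\varepsilon)\le11(M-1)S^{5/2}e^{-nE(\varepsilon)}.$$

*In particular, $-\ln p^*(\varepsilon)=nE(\varepsilon)+O(\ln(kSM))$, with a constant that depends only on $\bar\varepsilon$.*

### C. Small Alphabet Case

Let $E_0(\varepsilon)$ be the minimum of

$$-\ln\Big[1-\big(\sqrt{\min(q_1,1-q_2)}-\sqrt{\min(q_2,1-q_1)}\big)^2\Big]-2\alpha\ln\Big[\sqrt{q_2q_3}+\sqrt{(1-q_2)(1-q_3)}\Big]\tag{6}$$

over $q_1,q_2,q_3\in[0,1]$ with $q_1-q_3\ge\varepsilon$. The choice $(1,\frac12,0)$ gives $E_0(1)\le(1+\alpha)\ln2$. The following proposition is proved in the Appendix.

**Proposition 4.** *For all $\alpha,\kappa>0$ and $\varepsilon\in[0,1]$,*

$$E_0(\varepsilon)-\kappa\ln2\le E(\varepsilon)\le E_0(\varepsilon).$$

So, for a known separation, $E_0$ is the best leading exponent in a bound with the alphabet penalty of (3).

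As an example, take $\alpha=1$ and $\varepsilon=0.2$. The leading exponent is about $0.0022$ in (3) and $0.0133$ in Proposition 1. Evaluating (6) at $(17,13,11)/30$ gives $E_0<0.0137$.

### D. Large Alphabet Case

Define $g(0)=0$ and

$$K(y)=\frac{s-t}{\alpha}\Big(2x-\frac{s+t-1}{\alpha}\Big),\qquad g(y)=K(y)\Big(\frac1{|y|}+\sqrt\kappa\,\mathbf 1\{|y|=2\}\Big).$$

Here $K$ is the unbiased difference of squared $\ell_2$ distances; see [6], [8], [10]. Division by the total count follows the closeness tests of [12], [20], and coincidence counts are used in [7]. Note that $g(\bar y)=-g(y)$ and $g(y)=O(|y|)$. Put

$$E_g(\varepsilon)=\inf\{J(Q):\ \mathbb E_Qg(Y)\le0,\ \varepsilon(Q)\ge\varepsilon\},$$

$$F^*(\varepsilon)=\max\Big\{\frac{\alpha\varepsilon^2}{\beta}-3\kappa,\ \min\{E_g(\varepsilon),\kappa\}\Big\}.$$

**Theorem 3.** *The function $F^*$ is admissible for all $\alpha,\kappa$, so one test satisfies (4) with $F=F^*$. For fixed $\alpha$,*

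$$F^*(\varepsilon)\sim E(\varepsilon)\sim\begin{cases}\dfrac{\alpha\varepsilon^2}{1+2\alpha}&\text{(i) as }\varepsilon\to0\text{ and }\kappa/\varepsilon^2\to0,\\[3mm] \dfrac{2\alpha^2\varepsilon^4}{(1+2\alpha)\kappa}&\text{(ii) as }\kappa\to0\text{ and }\varepsilon^2/\kappa\to0,\\[3mm] \dfrac{2e\,\alpha^2\varepsilon^4}{(1-\varepsilon)\kappa^2}&\text{(iii) as }\kappa\to\infty,\text{ uniformly in }0<\varepsilon\le\bar\varepsilon.\end{cases}$$

The proof is in the Appendix. In these regimes, knowing the separation gives no first-order gain.

Within each regime a simple test suffices. In (i) it is the test of Proposition 1. In (ii) and (iii), let $i$ beat $j$ when $\sum_ag(y_a)>0$, where $y_a$ is the count vector of letter $a$. Proposition 2 gives

$$\Pr[e]\le4(M-1)S^{3/2}e^{-nE_g(V_{\min})}.$$

A knockout tournament implements this test in $O(MS)$ operations, given the nonzero counts. Combining (iii) with Corollary 1 yields the following.

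**Corollary 2.** *Fix $\alpha$ and $0<\varepsilon<1$, and let $M$ grow at most polynomially in $n$. If $n\ll k\ll n^{3/2}/\sqrt{\ln n}$, then*

$$-\ln p^*(\varepsilon)\sim\frac{2e\,\varepsilon^4}{1-\varepsilon}\cdot\frac{nN^2}{k^2},$$

*and the test based on $g$ attains this without knowing $\varepsilon$.*

The orders of magnitude in Theorem 3 agree with [8], [9]. Those works do not determine the constants.

## IV. Concluding Remarks

We have characterized, up to a polynomial factor, the finite-length error bounds that one classifier can satisfy as a function of the unknown separation. We have also found the optimal constants in three regimes.

Several limitations remain. The degree of the polynomial is not optimized, so the two sides agree to first order only when $nE(\varepsilon)\gg\ln(kSM)$. In particular, exponentially many hypotheses are not treated sharply. We make no efficiency claim for the general test of Theorem 1. We also leave open whether $E$ itself is always admissible.

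## V. Appendix

### A. Proof of Proposition 1

Let $X,T_i,T_j$ be the empirical distributions, and let $A=\{P_i>P_j\}$. If $V(X,T_j)\le V(X,T_i)$, then some set $A'$ satisfies

$$X(A)-T_j(A)+X(A')-T_i(A')\le0.$$

For fixed $A'$, the left side has mean $V(P_i,P_j)$ under $\mathcal H_i$. It is a sum of independent terms whose squared ranges total at most $4/n+2/N=2\beta/N$. Apply Hoeffding's inequality, and sum over $A'$ and $j$. ∎

### B. Proof of Proposition 2

Let $\theta_a=n(P_i(a),P_j(a))$, and draw independent $Y_a\sim W_{\theta_a}$. Conditioned on $\sum_aY_a=(n,N,N)$, these have the law of the counts under $\mathcal H_i$. By Stirling's bound and $nN^2\le(S/3)^3$, the conditioning event has probability at least $(e^3\sqrt nN)^{-1}\ge(4S^{3/2})^{-1}$.

Let $A$ be the event that the totals are $(n,N,N)$ and the profile lies in $\mathcal B$. Assume $\Pr[A]>0$. Let $R_a$ be the law of $Y_a$ given $A$, and put $Q=\frac1k\sum_a\delta_{\theta_a}\otimes R_a$.

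Then $Q$ is a model with separation $V(P_i,P_j)$. Its marginal $Q_Y$ is the conditional mean of the profile, so it lies in $\mathcal B$. Superadditivity of divergence from a product law, followed by convexity, gives

$$-\ln\Pr[A]\ge\sum_aD(R_a\|W_{\theta_a})\ge nJ(Q).\qquad∎$$

### C. Proof of Proposition 3

We show that, for every $z\in\mathbb R^d$ and every integer $j>d+1$,

$$\sum_\omega\Pi(\omega)\,e^{-(j-1)I\left(\frac{z-Z(\omega)}{j-1}\right)}\ge\Big(1-\frac{d+1}j\Big)e^{-jI(z/j)}.\tag{7}$$

The proposition follows by iterating from $j=k$ down to $j=r+1$. Indeed $I(\mathbb E_\Pi Z)=0$, and the product of the factors is $\binom r{d+1}/\binom k{d+1}$.

Assume $I(z/j)<\infty$, and let $R$ attain it. Let $\mathcal F$ be the space of affine functions of $Z$ on the support of $R$. Its dimension is at most $d+1$. By the Lagrange conditions, $\ln(R/\Pi)\in\mathcal F$.

We first choose a basis of $\mathcal F$, written as a vector $\phi$, such that

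$$j\,\mathbb E_R\frac{\phi\phi^{\top}}{\max(1,\|\phi\|)}=\mathrm{Id}.\tag{8}$$

Normalizations of this type come from robust scatter estimation [19]. To obtain (8), start from any basis $\phi_0$ and maximize

$$\ln|\det A|-j\,\mathbb E_RH(\|A\phi_0\|)$$

over square matrices $A$, where $H(u)=u^2/2$ for $u\le1$ and $H(u)=u-\frac12$ otherwise. The subtracted term grows linearly in $\|A\|$, so the maximum is attained at an invertible $A$. The stationarity condition is (8) for $\phi=A\phi_0$.

For $\omega$ in the support of $R$, put $\psi_\omega=\phi(\omega)^\top\phi/\max(1,\|\phi\|)$. By (8),

$$j\,\mathbb E_R[\psi_\omega f]=f(\omega)\quad(f\in\mathcal F),\qquad j\,\mathbb E_R\psi_\omega^2\le\|\phi(\omega)\|^2.$$

Suppose $\|\phi(\omega)\|\le1$. Then $|\psi_\omega|\le1$, so $R_\omega=\frac j{j-1}(1-\psi_\omega)R$ is a probability law. It satisfies

$$(j-1)\,\mathbb E_{R_\omega}f=j\,\mathbb E_Rf-f(\omega)\qquad(f\in\mathcal F).\tag{9}$$

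In particular, $\mathbb E_{R_\omega}Z=(z-Z(\omega))/(j-1)$. Since $D\le\chi^2$,

$$(j-1)D(R_\omega\|R)\le\frac{j^2\operatorname{Var}_R\psi_\omega}{j-1}\le\frac{j\|\phi(\omega)\|^2-1}{j-1}\le\|\phi(\omega)\|^2.$$

Taking $f=\ln(R/\Pi)$ in (9) now gives

$$(j-1)D(R_\omega\|\Pi)\le\|\phi(\omega)\|^2+jI(z/j)-\ln\frac{R(\omega)}{\Pi(\omega)}.$$

Hence the left side of (7) is at least

$$e^{-jI(z/j)}\,\mathbb E_R\big[e^{-\|\phi\|^2}\mathbf 1\{\|\phi\|\le1\}\big]\ge e^{-jI(z/j)}\big(1-\mathbb E_R\min(1,\|\phi\|^2)\big).$$

The trace of (8) shows that $\mathbb E_R\min(1,\|\phi\|^2)\le(d+1)/j$. ∎

### D. A Merging Inequality

Let $R$ be a law of $(\theta,Y,\theta')$, with $\theta,\theta'$ finitely valued and $Y$ integrable. Let $\sigma,\sigma'\in\{+,-\}$ be the signs of $\lambda-\mu$ and $\lambda'-\mu'$, with ties counted as $+$. For each of the four *cells* $c=(\sigma,\sigma')$, put $y_c=\mathbb E_R[Y\mathbf 1_c]$ and $\theta_c=\mathbb E_R[\theta\mathbf 1_c]$.

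With $\mathrm d(y\|m)=\sum_l\big(y_l\ln(y_l/m_l)-y_l+m_l\big)$, we have

$$\sum_c\mathrm d\big(y_c\|m(\theta_c)\big)\le D(R\|W)+\ln2,\tag{10}$$

where $D(R\|W)$ refers to the marginal of $(\theta,Y)$.

To prove (10), condition $Y$ on $\sigma'$ as well as $\theta$. This increases $D(R\|W)$ by the conditional mutual information of $Y$ and $\sigma'$ given $\theta$, which is at most $\ln 2$. By (2) with linear $f$, any law with mean $y$ has divergence at least $\mathrm d(y\|m(\theta))$ from $W_\theta$. Finally, $\mathrm d$ is jointly convex and homogeneous, so Jensen's inequality in each cell gives (10).

For a confusable pair, define the coupling

$$\Pi(\theta,y,\theta')=Q_Y(y)\,Q(\theta|y)\,Q'(\theta'|\bar y).$$

Then $(\theta,Y)\sim Q$ and $(\theta',\bar Y)\sim Q'$. For $R=\Pi$, write $\kappa y_c=(X_c,\alpha T_c,\alpha T^*_c)$ and $\kappa\theta_c=(P_c,P^*_c)$. These define five probability vectors on the cells, and

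$$J(Q)+\kappa\ln2\ge D(X\|P)+\alpha D(T\|P)+\alpha D(T^*\|P^*),\qquad P(+,\cdot)-P^*(+,\cdot)=\varepsilon(Q).\tag{11}$$

The corresponding statement holds for $Q'$, with $T,T^*$ exchanged and with its own vectors $P',P'^*$.

### E. Proof of Theorem 2

We first check (5). Point masses give $L\le M-2$. Let $q$ and $b$ be the two ceilings in (5). Map a word in $\{1,\dots,q\}^b$ to the uniform law on its $b$ position–symbol pairs. Total variation is then normalized Hamming distance. By Hoeffding's inequality, a random word is closer than $\bar\varepsilon$ to a given word with probability at most $e^{-b(1-\bar\varepsilon)^2/2}\le1/M$. Greedy selection therefore gives enough words, and $L\le qb$.

Now let $Q,Q'$ be confusable with finite costs. Put $\varepsilon=\min\{\varepsilon(Q),\bar\varepsilon\}$ and $\varepsilon'=\min\{\varepsilon(Q'),\bar\varepsilon\}$. We prove

$$p(\varepsilon)e^{nJ(Q)}+p(\varepsilon')e^{nJ(Q')}\ge2\gamma.\tag{12}$$

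One of the two terms is then at least $\gamma$, which is the required alternative. Since $E(1)<\infty$, (12) also gives $p(\bar\varepsilon)>0$, so $F$ is finite.

*Step 1: Reduction to finite support.* Since $Y$ has finite mean, $H(Y|\theta)$ is finite, and $D(Q\|W)=-H(Y|\theta)-\mathbb E\ln W_\theta(Y)$.

Keep the part of $\Pi$ with $|y|\le b$. Replace the rest by a measure on finitely many of its atoms, preserving the mass and the integrals of

$$Y,\quad\theta,\quad\theta',\quad|\lambda-\mu|,\quad|\lambda'-\mu'|,\quad\ln W_\theta(Y),\quad\ln W_{\theta'}(\bar Y).$$

This is possible because the mean of an integrable vector lies in the convex hull of its values. The new marginals form a confusable pair with the same separations.

As $b\to\infty$, Fatou's lemma for the conditional entropies shows that the upper limits of the new costs are at most $J(Q)$ and $J(Q')$. We may therefore assume that $\Pi$ has finite support.

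*Step 2: Drawing the letters.* For $\omega=(\theta,y,\theta')$ in the support of $\Pi$, put

$$\iota=\ln\frac{Q(y|\theta)}{W_\theta(y)},\qquad \iota'=\ln\frac{Q'(\bar y|\theta')}{W_{\theta'}(\bar y)},$$

$$Z=\big(y,\theta,|\lambda-\mu|,\theta',|\lambda'-\mu'|,\iota,\iota'\big)\in\mathbb R^{11}.$$

Let $r=\min\{k,L+12\}$. Split the alphabet into $k-r$ ordinary letters, four letters named after the cells, and $r-4\ge L$ spare letters. Fix $\bar\varepsilon$-separated sources $P_3,\dots,P_M$ on the spare letters. The sources $P_1,P_2$ will vanish there.

Draw independent $\omega_a=(\theta_a,y_a,\theta'_a)\sim\Pi$ for the ordinary letters. Let $R$ minimize $D(R\|\Pi)$ subject to

$$\sum_aZ(\omega_a)+r\,\mathbb E_RZ=k\,\mathbb E_\Pi Z.\tag{13}$$

Put $w=e^{-rD(R\|\Pi)}$, with $w=0$ if no such $R$ exists. Proposition 3 gives $\mathbb Ew\ge k^{-12}$. If $r=k$, this holds trivially with $R=\Pi$.

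*Step 3: Filling the cell letters.* Given $\boldsymbol\theta=(\theta_a)$, a *completion* assigns parameters to the four cell letters so that the normalized vectors $P_1\propto\lambda$ and $P_2\propto\mu$ satisfy $V(P_1,P_2)\ge\varepsilon$.

Suppose $w>0$, and form $y_c,\theta_c$ from $R$ as in Part D. By (13), $\sum_cry_c=(n,N,N)-\sum_ay_a$ is an integer vector. Round each coordinate of each $ry_c$ up or down, preserving this sum, to obtain counts $u_c\in\mathcal Y$.

For $c=(\sigma,\sigma')$, set

$$\theta_c^*=r\theta_c+\frac1{4\beta}\,(1+\sigma\varepsilon,\ 1-\sigma\varepsilon).$$

By (13), the $\lambda$'s and the $\mu$'s each sum to $n+1/\beta$ over the alphabet. The sign of $\lambda-\mu$ is constant on each cell, so their absolute differences sum to at least $2\varepsilon(n+1/\beta)$. Thus $(\theta_c^*)$ is a completion.

The twelve coordinates of the means $m(\theta_c^*)$ lie in $[(1-\bar\varepsilon)/(4S),\,S]$. We use three estimates.

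- Passing from $r\theta_c$ to $\theta_c^*$ raises the means by a total of $1$. It therefore raises $\sum_c\mathrm d$ by at most $1$.
- The derivative of $\mathrm d$ in a count $y_l$ is $\ln(y_l/m_l)$. So rounding raises $\mathrm d$ by at most $\ln(4S^2/(1-\bar\varepsilon))$ per coordinate.
- By Stirling's bound, a Poisson law of mean $m$ gives an integer $u\le S$ probability at least $e^{-\mathrm d(u\|m)}/(e\sqrt S)$.

Moreover, (10), the chain rule and (13) give

$$\begin{aligned}\sum_c\mathrm d\big(ry_c\|m(r\theta_c)\big)&\le r\,\mathbb E_R\iota+rD(R\|\Pi)+r\ln2\\&=nJ(Q)-\sum_a\iota(\omega_a)-\ln w+r\ln2.\end{aligned}$$

Let $G(\boldsymbol\theta,\mathbf u)$ be the supremum, over completions, of the Poisson probability of the four counts $\mathbf u=(u_c)$. We have shown that

$$G(\boldsymbol\theta,\mathbf u)\prod_a\frac{W_{\theta_a}(y_a)}{Q(y_a|\theta_a)}\ge\gamma_1\,w\,e^{-nJ(Q)},\qquad \gamma_1=\frac{2^{-r}}e\Big(\frac{1-\bar\varepsilon}{4eS^{5/2}}\Big)^{12}.\tag{14}$$

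*Step 4: Change of measure.* Let $\psi(\mathbf y,\mathbf u)$ be the probability that the test rejects $\mathcal H_1$, given the counts of the test sequence and the first two training sequences. By sufficiency, $\psi$ does not depend on $P_1,P_2$, or on which of $\mathcal H_1,\mathcal H_2$ holds.

An array with totals $(n,N,N)$ has multinomial probability at least its Poisson probability, because the former is a conditional probability of the latter. Hence, for every fixed $\boldsymbol\theta$ and $\mathbf u$,

$$G(\boldsymbol\theta,\mathbf u)\sum_{\mathbf y}\psi(\mathbf y,\mathbf u)\prod_aW_{\theta_a}(y_a)\le p(\varepsilon),$$

where the sum is over arrays with the correct totals.

Multiply (14) by $\psi$ and take expectations. Bound the term with the random $\mathbf u$ by the sum over all $|\mathcal Y|^4\le S^{12}$ possible values. This gives

$$\gamma_1\,\mathbb E[w\psi]\le S^{12}p(\varepsilon)e^{nJ(Q)}.$$

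Repeat the argument under $\mathcal H_2$, with $P_2\propto\lambda'$, $P_1\propto\mu'$ and the same $w,\mathbf y,\mathbf u$. This gives

$$\gamma_1\,\mathbb E[w(1-\psi)]\le S^{12}p(\varepsilon')e^{nJ(Q')}.$$

Add the two inequalities, and use $\mathbb Ew\ge k^{-12}$ and $r\le L+12$. This proves (12). ∎

### F. Proof of Proposition 4

Let $\top$ exchange the two signs of a cell. If $Q_Y$ is symmetric and $Q'=Q$, then $\Pi$ is invariant under $(\theta,y,\theta')\mapsto(\theta',\bar y,\theta)$. So $X=X^\top$ and $T^*=T^\top$ in (11). Thus $E\ge E_1-\kappa\ln2$, where $E_1$ is the minimum of

$$D(X\|P)+\alpha D(T\|P)+\alpha D(T^\top\|P^*)\tag{15}$$

subject to $X=X^\top$ and $P(+,\cdot)-P^*(+,\cdot)\ge\varepsilon$.

Conversely, take any such vectors. Choose a cell $c$ uniformly, put $\theta=\frac4\kappa(P_c,P_c^*)$, and let $Y$ be product Poisson with mean $\frac4\kappa(X_c,\alpha T_c,\alpha T_c^\top)$. This model has a symmetric $Y$-marginal and separation at least $\varepsilon$. By convexity its cost is at most (15). Hence $E\le E_1$.

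It remains to show that $E_1=E_0$. For symmetric $X$ we have $D(X\|P)=D(X\|P^\top)$. By (1), minimizing (15) over $X$ and $T$ therefore leaves

$$B(P,P^\top)+2\alpha B(P^\top,P^*).$$

Fix $q_1=P(+,\cdot)$, $q_2=P(\cdot,+)$ and $q_3=P^*(+,\cdot)$. By Cauchy–Schwarz, the minimum of the second term over $P^*$ is the second term of (6).

With $z=P(+,+)$, the first term equals $-\ln[1-(\sqrt{q_1-z}-\sqrt{q_2-z})^2]$. It is nondecreasing in $z$. The smallest feasible value, $z=\max(0,q_1+q_2-1)$, gives the first term of (6). ∎

### G. Proof of Theorem 3

*Step 1: Admissibility.* Write $F_1(\varepsilon)=\alpha\varepsilon^2/\beta-3\kappa$ and $F_2=\min\{E_g,\kappa\}$. Both are nondecreasing. Suppose each member of a confusable pair costs less than $F^*$ at its own separation. Up to exchanging the two models, there are three cases.

- **Both costs are below $F_2$.** Since $\mathbb E_Qg=-\mathbb E_{Q'}g$, one of these means is nonpositive. This contradicts the definition of $E_g$.

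- **Both costs are below $F_1$.** We may assume $V(X,T^*)\le V(X,T)$ in (11). The triangle inequality gives
$$\varepsilon(Q)\le2V(X,P)+V(T,P)+V(T^*,P^*).$$
By Pinsker's inequality and Cauchy–Schwarz, $J(Q)+\kappa\ln2\ge\alpha\varepsilon(Q)^2/\beta$, a contradiction.

- **$J(Q)<F_1(\varepsilon(Q))$ and $J(Q')<\kappa$.** Here we use
$$\varepsilon(Q)\le V(P,X)+V(X,P')+V(P',T^*)+V(T^*,P^*).$$
Adding the two versions of (11) and arguing as before gives $J(Q)+J(Q')+2\kappa\ln2\ge\alpha\varepsilon(Q)^2/(1+\alpha)$. This is a contradiction, since $1+2\ln2<3$.

So $F^*$ is admissible, and $F^*\le E$. In each regime it remains to bound $F^*$ from below and $E$ from above. From here on, constants may depend on $\alpha$.

In regime (i), use $F^*\ge F_1$. For the upper bound, evaluate (6) at $q_1=\frac12+\alpha\varepsilon/\beta$, $q_2=1-q_1$, $q_3=q_1-\varepsilon$. Its value is

$$(1+o(1))\frac{(2\alpha^2+\alpha)\varepsilon^2}{\beta^2}\sim\frac{\alpha\varepsilon^2}\beta.$$

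*Step 2: Exponential moments.* Put

$$\Lambda=(1+\alpha)\lambda+\alpha\mu,\qquad\delta=\lambda-\mu,\qquad v=\frac4{\alpha^2\beta}.$$

Let $g_1=K/|y|$, $g_2=K\mathbf 1\{|y|=2\}$ and $\Psi_l(\theta)=-\ln\mathbb E_{W_\theta}e^{-\tau g_l}$. We claim that, as $\tau\downarrow0$ and uniformly in $\theta$,

$$\Psi_1\ge(1-o(1))\frac{\tau\delta^2}{\Lambda+2}-(1+o(1))\frac{v\tau^2}2\min\{1,\Lambda\},\tag{16}$$

$$\Psi_2\ge(1-o(1))\,\tau\delta^2e^{-\Lambda}-(1+o(1))\frac{v\tau^2}2\min\Big\{1,\frac\beta e\min(\lambda,\mu)\Big\}.\tag{17}$$

We may assume $\Lambda>0$. Put $\rho=\delta/\Lambda$, so that $|\rho|\le1/\alpha$. The total $|Y|$ is Poisson with mean $\Lambda$, and $K=0$ when $|Y|\le1$.

Given $|Y|=j\ge2$, we can write $K=\sum_{l\ne l'}a_lb_{l'}$. The $j$ pairs $(a_l,b_l)$ are independent. They take the values $(0,2)$, $(\frac1\alpha,-\frac1\alpha)$, $(-\frac1\alpha,-\frac1\alpha)$ with probabilities $m(\theta)/\Lambda$, which are affine in $\rho$. Both coordinates have mean $\rho$. At $\rho=0$ they are uncorrelated, with variances $2/(\alpha\beta)$ and $2/\alpha$.

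With tildes for centred variables,

$$\frac K{j-1}=j\rho^2+\rho\sum_l(\tilde a_l+\tilde b_l)+U,\qquad U=\frac1{j-1}\sum_{l\ne l'}\tilde a_l\tilde b_{l'}.$$

Here $\mathbb EU=0$ and

$$\mathbb EU^2=\frac j{j-1}\big(\operatorname{Var}a_1\operatorname{Var}b_1+\operatorname{Cov}(a_1,b_1)^2\big)=\frac j{j-1}\big(v+O(|\rho|)\big).$$

Also $|U|\le\frac1j[(\sum\tilde a_l)^2+(\sum\tilde b_l)^2]+O(1)$. By Hoeffding's inequality, $|U|$ therefore has a bounded exponential moment, uniformly in $j$ and $\theta$. It follows that $\ln\mathbb Ee^{-\tau U}\le\frac{\tau^2}2\mathbb EU^2+O(\tau^3)$.

Apply Hölder's inequality with weight $\sqrt\tau$ on the linear term and $1-\sqrt\tau$ on $U$. By Hoeffding's lemma, the linear term contributes $O(\tau^{3/2}j\rho^2)$. Since $\tau^2|\rho|\le\tau^{5/2}+\tau^{3/2}\rho^2$, we obtain, uniformly in $j$ and $\theta$,

$$\ln\mathbb E\big[e^{-\tau K/(j-1)}\,\big|\,|Y|=j\big]\le-(1-o(1))\tau j\rho^2+(1+o(1))\frac{v\tau^2}2\,\frac j{j-1}.\tag{18}$$

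For (16), use (18) with $\tau(j-1)/j$ in place of $\tau$. With $b=(1-o(1))\tau\rho^2$ and $b'=(1+o(1))v\tau^2/2$,

$$\mathbb Ee^{-\tau g_1}\le\mathbb E\big[e^{-b(|Y|-1)_+}e^{b'\mathbf 1\{|Y|\ge2\}}\big]\le\mathbb Ee^{-b(|Y|-1)_+}\cdot e^{(e^{b'}-1)\min(1,\Lambda)}.$$

The last step uses that the two factors are oppositely monotone in $|Y|$. With $z=\Lambda e^{-b}$, direct differentiation gives

$$-\frac{d}{db}\ln\mathbb Ee^{-b(|Y|-1)_+}=\frac{ze^z-e^z+1}{e^z-1+e^{-b}}\ge z-1+e^{-z}\ge\frac{z^2}{z+2}\ge\frac{e^{-2b}\Lambda^2}{\Lambda+2}.$$

Integrating in $b$ proves (16).

For (17), combine $\Psi_2\ge1-\mathbb Ee^{-\tau g_2}$ with (18) at $j=2$:

$$\Psi_2\ge(1-o(1))\tau\delta^2e^{-\Lambda}-(1+o(1))\frac{v\tau^2}2\Lambda^2e^{-\Lambda}.$$

We have $\Lambda^2e^{-\Lambda}\le1$. Also, $\Lambda\le\beta\min(\lambda,\mu)+\beta|\delta|$ and $\Lambda e^{-\Lambda}\le1/e$, so

$$(1-\sqrt\tau)\Lambda^2e^{-\Lambda}\le\frac\beta e\min(\lambda,\mu)+\frac{\beta^2}{4\sqrt\tau}\,\delta^2e^{-\Lambda}.$$

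These two bounds prove (17).

*Step 3: Lower bounds in (ii) and (iii).* Let $\mathbb E_Qg\le0$ and $\varepsilon(Q)\ge\varepsilon$. Put $\eta=1/(1+\sqrt\kappa)$, so that $\eta g=\eta g_1+(1-\eta)g_2$. Applying (2) given $\theta$ yields

$$J(Q)\ge\kappa\,\mathbb E[\eta\Psi_1+(1-\eta)\Psi_2].$$

The model constraints give $\kappa\mathbb E\Lambda=\beta$, $\kappa\mathbb E|\delta|\ge2\varepsilon$ and $\kappa\mathbb E\min(\lambda,\mu)\le1-\varepsilon$. Put $u=\varepsilon^2/\kappa$, which tends to zero in both regimes.

In (ii), $\eta\to1$. Cauchy–Schwarz gives $\kappa\mathbb E[\delta^2/(\Lambda+2)]\ge4\varepsilon^2/(\beta+2\kappa)$. Thus

$$J(Q)\ge(1-o(1))\frac{4\tau\varepsilon^2}\beta-(1+o(1))\frac{v\tau^2\kappa}2.$$

Choose $\tau=\alpha^2u$.

In (iii), $\eta\sim\kappa^{-1/2}$. Let $\Omega=(1-\eta)e^{-\Lambda}+\eta/(\Lambda+2)$. Considering $\Lambda\le1$ and $\Lambda>1$ separately shows that $1/\Omega\le(1-\eta)^{-1}+3\Lambda/\eta$ for $\eta\le\frac12$. Cauchy–Schwarz then gives

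$$\kappa\mathbb E[\delta^2\Omega]\ge\frac{4\varepsilon^2}{\kappa/(1-\eta)+3\beta/\eta}\sim4u.$$

Thus

$$J(Q)\ge(1-o(1))\,4\tau u-(1+o(1))\frac{v\tau^2\beta(1-\varepsilon)}{2e}.$$

Choose $\tau=e\alpha^2u/(1-\varepsilon)$.

In both regimes, $E_g$ is at least $1-o(1)$ times the stated expression. That expression is $o(\kappa)$, so the same bound holds for $F^*$.

*Step 4: Upper bound in (ii).* We use a two-sided perturbation of the uniform law, as in [21], with unequal amplitudes for the two sources. Let $W_0$ have mean $m=(1,\alpha,\alpha)/\kappa$, and put $z=\frac{2\varepsilon}\beta(\alpha,\alpha,-1-\alpha)$. Let $\theta_\pm$ be the parameters whose Poisson laws $W_\pm$ have means $m_l(1\pm z_l)$. Equal weights on $\theta_\pm$ give separation $\varepsilon$.

Since $\sum_lm_lz_l=0$, we have $L_\pm:=W_\pm/W_0=\prod_l(1\pm z_l)^{y_l}$. Under $W_0$, every fixed positive or negative moment of $L_\pm$ is $e^{O(u)}$. The variable $z\cdot Y$ is centred. Taylor expansion therefore gives, in every fixed moment norm,

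$$z\cdot Y=O(\sqrt u),\qquad L_\pm=1\pm z\cdot Y+O(u).\tag{19}$$

Put

$$f=\frac{W_++W_-}2,\qquad h=\frac{f+\bar f}2,\qquad \varphi_0=\frac{W_+-W_-}{2f},\qquad b=\mathbb E_h\varphi_0,\qquad\varphi=\frac{\varphi_0-b}{1+|b|}.$$

Then $Q(\theta_\pm,y)=h(y)(1\pm\varphi(y))/2$ is a model with equal weights on $\theta_\pm$ and symmetric marginal $h$. Since $|\varphi-\varphi_0|\le2|b|$, the chain rule and $D\le\chi^2$ give

$$D(Q\|W)\le D(h\|f)+4b^2\,\mathbb E_h\frac1{1-\varphi_0^2}.$$

By (19), $h/f-1=O(u)$ and $\varphi_0=O(\sqrt u)$ in every moment norm. As $\mathbb E_f\varphi_0=0$, it follows that $b=O(u^{3/2})$. The variable $1/(1-\varphi_0^2)=(L_++L_-)^2/(4L_+L_-)$ has bounded moments. Therefore

$$D(Q\|W)\le\frac18\sum_y\frac{(f-\bar f)^2}{W_0}+O(u^3).$$

By the Poisson generating function, the sum equals

$$2\cosh\frac{4\alpha(1+\alpha)u}\beta-2\cosh\frac{4\alpha^2u}\beta\sim\frac{16\alpha^2u^2}\beta.$$

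Hence $E(\varepsilon)\le(1+o(1))\,2\kappa\alpha^2u^2/\beta$, as required.

*Step 5: Upper bound in (iii).* We hide informative rare letters among more frequent uninformative ones, as in [9], [20]. An additional intermediate group cancels part of the signal.

Put $r=\kappa^{-1/4}$ and $z=2u/(\beta r)$. Let the measure $\Gamma=\kappa Q_\theta$ have four atoms:

| $\theta$ | mass |
|---|---|
| $\theta_0=(1/\beta,1/\beta)$ | $w_0=\beta(1-\varepsilon-r)$ |
| $(r,r+z)$ | $1$ |
| $(h,0)$ | $\varepsilon/h$ |
| $(0,h)$ | $(\varepsilon-z)/h$ |

Here $h\sim2\varepsilon/\kappa$ is chosen to make the total mass $\kappa$. Then $\int\theta\,d\Gamma=(1,1)$, and the separation is $\varepsilon$.

Let $f=\int W_\theta\,d\Gamma$ and $\zeta=(f-\bar f)/W_{\theta_0}$. Explicitly,

$$\zeta(y)=e\beta^{|y|}\int(\lambda^{x+s}\mu^t-\lambda^{x+t}\mu^s)e^{-\Lambda}\,d\Gamma.$$

Using $\varepsilon h\sim2u$ and $rz=2u/\beta$, we find

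$$\begin{aligned}\zeta(0,1,0)&=e\beta(\beta rz-\varepsilon h)+o(u)=o(u),\\ \zeta(1,1,0)&=e\beta^2(\varepsilon h-rz)+o(u)\sim4e\alpha\beta u,\\ \zeta(0,2,0)&=-2e\beta^2rz+o(u)\sim-4e\beta u.\end{aligned}$$

Antisymmetry determines the other values with $|y|\le2$. For $|y|=j\ge3$,

$$|\zeta(y)|\le e\beta^j\big(\kappa h^j+jz(2r)^{j-1}\big)=o(u),$$

uniformly in $j$. All these estimates are uniform in $0<\varepsilon\le\bar\varepsilon$.

Set $Q(\cdot|\theta_0)=(1-\zeta/(2w_0))W_{\theta_0}$, and $Q(\cdot|\theta)=W_\theta$ at the other atoms. For large $\kappa$ this is a model with the symmetric marginal $(f+\bar f)/(2\kappa)$.

Finally, $W_{\theta_0}(1,1,0)=\alpha/(e\beta^2)$ and $W_{\theta_0}(0,2,0)=\alpha^2/(2e\beta^2)$. Since $\zeta\to0$ uniformly,

$$J(Q)\sim\frac{\mathbb E_{W_{\theta_0}}\zeta^2}{8w_0}\sim\frac{16e\alpha^2\beta u^2}{8\beta(1-\varepsilon)}=\frac{2e\,\alpha^2\varepsilon^4}{(1-\varepsilon)\kappa^2}.\qquad∎$$
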